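# Bridge Samples for Provably Efficient Learning with Orthogonal Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the orthogonal random features of Yu et al. (2016), a standard way to lower the variance of a kernel approximation. The learning theory of random features rests on the matrix Bernstein inequality, and hence on *independence*. For orthogonal features, the available arguments require polynomially more features. In this paper we i) prove a symmetrization inequality for orthogonal samples, with an absolute constant and for arbitrary vector-valued functions, using a coupling that we call a *bridge*, ii) deduce Talagrand's inequality and the matrix Bernstein inequality for such samples, in a form that pays only for the variance orthogonality does not cancel, and iii) show that orthogonal features satisfy the same spectral approximation guarantee as independent ones, up to a constant. In particular, $O(\sqrt N\log N)$ orthogonal features suffice for the $N^{-1/2}$ rate of kernel ridge regression on $N$ examples. Up to logarithms, this improves on what earlier tools give by the factor $\min\{d,\sqrt N\}$, where $d$ is the input dimension. The construction also covers the permutation compressors of Szlendak et al. (2022), simplex features and Latin hypercube samples.

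## 1 Introduction

Random features (Rahimi & Recht, 2007) replace a kernel by an average over $m$ random frequencies. In practice the frequencies are often made mutually orthogonal (Yu et al., 2016). The same device is used in linear attention (Choromanski et al., 2021) and in sliced Wasserstein estimation (Rowland et al., 2019). However, the theorems that tell us how many features are needed for *learning* assume independent frequencies.

### 1.1 The problem and the sampling model

We consider kernels of the form
$$\mathcal K(x,x')=\mathbb E_{w\sim P}\langle\phi(x,w),\phi(x',w)\rangle .$$

**Assumption 1.** $P$ is the law of $w=ru$, where $u$ is uniform on the unit sphere of $\mathbb R^d$ and $r>0$ is independent of $u$. The map $\phi$ is measurable, takes values in a Euclidean space, and satisfies $\|\phi\|\le1$.

The choice $\phi=(\cos\langle w,x\rangle,\sin\langle w,x\rangle)$ covers the Gaussian and Matérn kernels. We assume no regularity in $w$.

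**Definition 1 (Orthogonal sample).** An *orthogonal sample* $w_1,\dots,w_m$ consists of independent blocks of at most $d$ points. The directions in a block form a uniformly random orthonormal frame. The radii are independent copies of $r$, independent of the directions. The sample is *complete* if every block has $d$ points.

Let $\rho$ be an empirical or population distribution of inputs in a Euclidean space. Let $T_w$ be the integral operator on $L^2(\rho)$ with kernel $\langle\phi(x,w),\phi(x',w)\rangle$. For $\lambda>0$, put
$$T:=\mathbb E\,T_w,\qquad \widehat T:=\frac1m\sum_{i=1}^mT_{w_i},\qquad s_\lambda:=\max\{1,\operatorname{tr}T(T+\lambda I)^{-1}\}.$$
The property behind the learning guarantees is *spectral approximation*:
$$(1-\varepsilon)(T+\lambda I)\preceq\widehat T+\lambda I\preceq(1+\varepsilon)(T+\lambda I).\tag{1}$$

Independent features achieve (1) with probability $1-\delta$ once $m\gtrsim\lambda^{-1}\varepsilon^{-2}\log(2s_\lambda/\delta)$ (Avron et al., 2017; see also Bach, 2017). Bounds of this kind explain why $O(\sqrt N\log N)$ independent features suffice for ridge regression (Rudi & Rosasco, 2017).

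We ask whether the same number of *orthogonal* features is enough. More generally, we ask whether the basic inequalities of learning theory hold for orthogonal samples.

Throughout, $Pf$ is the mean of $f$ and $P_mf$ is its sample average. The letters $\xi_i$ denote independent uniform signs. We write $C$ for absolute constants and $C_B$ for constants depending only on $B$.

### 1.2 A short overview of what is known

Most analyses of orthogonal features concern the variance of one kernel entry (Yu et al., 2016; Choromanski et al., 2018; Demni & Kadri, 2023). Goldstein et al. (2017) bound the variance of the average of an arbitrary function over a random basis.

The closest work is that of Lin et al. (2020), who identify a general nonlinear theory as a central goal of the area. Using negative dependence, they prove exponential tails for certain functions of *one projection* $\langle w,z\rangle$. They obtain guarantees for ridge regression by controlling all kernel entries. This route needs entrywise error of order $\lambda$, and thus about $\lambda^{-2}$ features.

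Scalar Chernoff bounds can also be extracted from the Brascamp–Lieb inequalities of Barthe et al. (2011). Passing from scalars to operators through a net, however, costs a dimension factor. Finally, one can treat each block as a single independent draw, which costs a factor $d$. To our knowledge, no earlier argument matches the independent bound; see Table 1.

**Table 1.** Features sufficient for (1) with constant $\varepsilon$ and $\delta$. The middle three rows show what the earlier tools yield. Logarithms are omitted in the second row.

| Features and argument | General $\lambda$ | Worst case at $\lambda=N^{-1/2}$ |
|---|---|---|
| Independent (Avron et al., 2017) | $\lambda^{-1}\log(2s_\lambda)$ | $\sqrt N\log N$ |
| Orthogonal, entrywise bounds | $\lambda^{-2}$ | $N$ |
| Orthogonal, variance and Chebyshev | $s_\lambda\lambda^{-1}$ | $N$ |
| Orthogonal, one draw per block | $d\lambda^{-1}\log(2s_\lambda)$ | $d\sqrt N\log N$ |
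| **Orthogonal (Theorem 5)** | $\lambda^{-1}\log(2s_\lambda)$ | $\sqrt N\log N$ |

A related scheme appears in distributed optimization. The Perm$K$ compressors of Szlendak et al. (2022) use one random permutation to deal the coordinates to the workers in *disjoint* shares. The shares add up to the whole, so the component common to all inputs is transmitted exactly, and only the spread of the inputs causes error. An orthogonal block is the same scheme in a random basis: the shares $u_iu_i^\top$ are disjoint and sum to $I$. Their analysis covers linear maps and the second moment. We need nonlinear maps, operator norms and all moments.

### 1.3 Summary of contributions

**(a) Symmetrization without independence.** We introduce *bridges*, and show that dealing disjoint shares from a common budget produces one (Theorem 1). A bridge yields Rademacher symmetrization for every convex functional (Theorem 2). A direct comparison with an independent sample is false (Proposition 1).

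**(b) Concentration with the residual variance.** We prove Talagrand's inequality and the matrix Bernstein inequality for every sample that splits into boundedly many parts with short bridges (Theorems 3 and 4). As with Perm$K$, the part of a function that the sample integrates exactly may be removed first.

**(c) Improved feature complexity.** We answer the question of Section 1.1 affirmatively, for every kernel satisfying Assumption 1 and every data distribution (Theorem 5 and Corollary 1).

**(d) A regime of strict improvement.** For Fourier features of wide bandwidth on the sphere, the spectral error of orthogonal features is smaller than that of independent features by a factor that can be arbitrarily large (Theorem 6).

## 2 Beyond the Ghost Sample: Bridges

Classical symmetrization (Giné & Zinn, 1984) compares a sample with an independent ghost copy, and then swaps corresponding points at random. This fails for orthogonal samples, because a swapped frame is no longer orthogonal.

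### 2.1 Bridges: a substitute for independence

The ghost has two roles: it is independent of the sample, and it can be swapped with the sample. We assign these roles to different copies.

**Definition 2 (Link).** A pair $(U,W)$ of random $k$-tuples is a *link* if, for each $i$, interchanging $U_i$ and $W_i$ leaves its joint law unchanged.

Interchanging all entries shows that the two ends of a link have the same law.

**Definition 3 (Bridge).** A random tuple $X$ has a *bridge of length $L$* if there are jointly defined tuples $U^0,\dots,U^L$ such that:

- $U^0$ has the law of $X$;
- each $(U^{l-1},U^l)$ is a link;
- $U^L$ is independent of $U^0$.

We write $X\in\mathbb B(B)$ if the indices of $X$ can be partitioned so that the resulting subtuples have bridges of total length at most $B$.

An independent sample belongs to $\mathbb B(1)$.

### 2.2 Why disjoint shares give a bridge

Consider the shares $U$ that Perm$K$ deals to one third of the workers, and an independent deal $V$ to the same workers. The two deals may collide, so they cannot be swapped. Together, however, they use at most two thirds of the coordinates.

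Deal a third set of shares $W$ from what is left. Then $(U,W)$ is a correctly distributed deal to twice as many workers, and so is $(W,V)$. Both pairs are links. The same reasoning applies with subspaces in place of sets of coordinates.

**Theorem 1.**

1. *Every orthogonal sample belongs to $\mathbb B(10)$. If its blocks have at most $d/3$ points, it has a bridge of length $2$.*
2. *The $n$ parts of a uniformly random ordered partition of a finite set into equal parts belong to $\mathbb B(10)$. So does a Latin hypercube sample in any dimension.*
3. *In Definition 1, replace the directions of each block by $Ov_1,\dots,Ov_\ell$. Here $O$ is a Haar orthogonal matrix, and the $v_i$ are fixed unit vectors whose Gram matrix has norm at most $\Lambda$. The resulting sample belongs to $\mathbb B(C\Lambda^4)$.*

A Latin hypercube sample (McKay et al., 1979) has entries $X_{ij}=(\pi_j(i)-\nu_{ij})/n$, with independent uniform permutations $\pi_j$ and independent uniform $\nu_{ij}\in[0,1]$. Part 3 with $\Lambda=2$ covers the simplex features of Reid et al. (2023) and antithetic orthogonal samples.

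### 2.3 The symmetrization inequality

**Theorem 2.** *Let $X\in\mathbb B(B)$ for an integer $B$. Let $F_1,\dots,F_m$ be bounded measurable maps into a finite-dimensional space, and put $\widetilde F_i:=F_i-\mathbb EF_i(X_i)$. Then for every convex function $\Phi$,*
$$\mathbb E\,\Phi\Big(\sum_i\widetilde F_i(X_i)\Big)\le\mathbb E\,\Phi\Big(2B\sum_i\xi_iF_i(X_i)\Big).\tag{2}$$
*If $X$ itself has a bridge of length $L$ and $\Phi$ is also even, then conversely*
$$\mathbb E\,\Phi\Big(\sum_i\xi_i\widetilde F_i(X_i)\Big)\le\mathbb E\,\Phi\Big(2L\sum_i\widetilde F_i(X_i)\Big).$$

For $B=1$, inequality (2) has the classical constant $2$. For orthogonal blocks of at most $d/3$ points, the centered Rademacher complexity determines the expected uniform error up to a factor $4$ in each direction.

The right side of (2) is evaluated on the correlated sample itself. This is necessary.

**Proposition 1.** *For $m=d\ge2$, there is a finite class of indicator functions on the sphere such that $\mathbb E\sup_f|P_mf-Pf|$ is at least $1/2$ for one orthogonal block, but at most $2/d$ for an independent sample.*

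## 3 Residual Variance

### 3.1 Residual variance can be zero

Call a function $q$ *exact* if $P_mq=Pq$ almost surely. Subtracting an exact function does not change the error.

**Example 1 (Perm$K$).** The compressors satisfy $\frac1n\sum_i\mathcal C_i(\bar a)=\bar a$, where $\bar a$ is the mean of the inputs $a_i$. Hence (2) may be applied to $\mathcal C_i(a_i-\bar a)$. Up to a constant, this extends the input variance bound of Szlendak et al. (2022) to every norm and every moment.

**Example 2 (Complete orthogonal samples).** Each block satisfies $\sum_iu_iu_i^\top=I$. Therefore every quadratic form $q(w)=u^\top Mu$ in the direction is exact, including the constants. The same holds for operator-valued quadratic forms. This is the quadrature view of Munkhoeva et al. (2018).

**Definition 4 (Residual variance).** For $f\in L^2(P)$, let $\sigma_\circ^2(f):=\min_MP(f-u^\top Mu)^2$.

The residual variance is at most the variance, and it can vanish while the variance is large. It plays the role that the input variance plays for Perm$K$, and that the non-additive variance of Stein (1987) plays for Latin hypercubes.

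### 3.2 Second moment characterization

The following consequence of the classical spectrum of the Funk–Radon transform shows that essentially nothing else is cancelled; compare Goldstein et al. (2017).

**Lemma 1.** *For a complete orthogonal sample with $d\ge3$,*
$$\big|\,m\operatorname{Var}(P_mf)-\sigma_\circ^2(f)\big|\le\frac3{d+1}\,\sigma_\circ^2(f).$$

## 4 Concentration and Improved Feature Complexity

In Theorems 3 and 4, $X\in\mathbb B(B)$ is a sample of $m$ points, each with law $P$, and $\delta\in(0,1)$.

**Theorem 3.** *Let $\mathcal F$ be a countable class of functions with $|f|\le b$ and $Pf^2\le\sigma^2$. Put $\widehat{\mathcal R}:=\frac1m\mathbb E_\xi\sup_f|\sum_i\xi_if(X_i)|$ and $t:=\log(2/\delta)$. With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}|P_mf-Pf|\le C_B\Big(\min\{\widehat{\mathcal R},\mathbb E\widehat{\mathcal R}\}+\sigma\sqrt{\frac tm}+\frac{bt}m\Big).$$

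For example, a class of sets of VC dimension $V\ge1$ has $\widehat{\mathcal R}\le C\sqrt{V/m}$ on every sample. Its uniform error is therefore $O(\sqrt{(V+t)/m})$ under orthogonal or Latin hypercube sampling, whatever the ambient dimension. For Latin hypercubes and anchored boxes, this rate is due to Gnewuch & Hebbinghaus (2021).

**Theorem 4.** *Let $F$ be a measurable map into the self-adjoint operators on a separable Hilbert space. Suppose that $\|F\|\le b$, $\|PF^2\|\le v$ and $\operatorname{tr}PF^2\le sv$, where $v>0$ and $s\ge1$. Put $t:=\log(2s/\delta)$. With probability at least $1-\delta$,*
$$\|P_mF-PF\|\le C\Big(B\sqrt{\frac{vt}m}+B^2\,\frac{bt}m\Big).$$

This is the intrinsic-dimension Bernstein inequality known for independent samples (Tropp, 2015), up to constants. Both theorems may be applied after subtracting exact functions. For a single bounded function, Theorem 3 then holds with $\sigma=\sigma_\circ(f)$, which is the right quantity by Lemma 1.

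### 4.1 Spectral approximation and ridge regression

Define
$$F(w):=(T+\lambda I)^{-1/2}\,T_w\,(T+\lambda I)^{-1/2}.\tag{3}$$
Then (1) is equivalent to $\|P_mF-PF\|\le\varepsilon$. Let $b_\lambda>0$ be any almost sure bound on $\|F(w)\|$. Since $\|T_w\|\le\operatorname{tr}T_w\le1$, one can always take $b_\lambda=1/\lambda$.

**Theorem 5.** *Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1)$. An orthogonal sample of size*
$$m\ge C\,b_\lambda\,\varepsilon^{-2}\log(2s_\lambda/\delta)$$
*satisfies (1) with probability at least $1-\delta$. The same holds for simplex features.*

Now let $(x_j,y_j)_{j\le N}$ be independent copies of $(x,y)$, where $x\sim\rho$, drawn independently of the features. Put $\Psi(x):=m^{-1/2}(\phi(x,w_i))_{i\le m}$ and
$$\hat\theta:=\arg\min_\theta\ \sum_{j=1}^N\big(y_j-\langle\theta,\Psi(x_j)\rangle\big)^2+\sqrt N\,\|\theta\|^2 .$$

**Corollary 1.** *Suppose that $\mathbb Ey^2\le1$ and that $f_\star:=\mathbb E[y\mid x]$ equals $T^{1/2}h$ with $\|h\|_{L^2(\rho)}\le1$. If $m\ge C\sqrt N\log(2N/\delta)$, then with probability at least $1-\delta$ over the orthogonal features,*
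$$\mathbb E_{\rm data}\big\|\langle\hat\theta,\Psi\rangle-f_\star\big\|_{L^2(\rho)}^2\le\frac{11}{\sqrt N}.$$

The condition on $f_\star$ holds whenever $f_\star$ lies in the unit ball of the reproducing kernel Hilbert space of $\mathcal K$.

### 4.2 Improvements in the low residual variance regime

When the features are close to affine in $w$, the operator (3) is close to an exact function. The next result quantifies the gain.

**Theorem 6.** *Let $d\ge3$ and $0<\tau\le1$. Take Fourier features with $w$ uniform on the sphere of radius $\sqrt d$. Let $\rho$ be uniform on the sphere of radius $\tau$, and let $\lambda=\tau^2/d$. Write $e_m:=(\mathbb E\|P_mF-PF\|^2)^{1/2}$. Then*
$$e_m\ge\frac15\sqrt{\frac{d-1}m}\quad\text{for an independent sample,}$$
$$e_m\le C\tau\log d\,\sqrt{\frac dm}\quad\text{for a complete orthogonal sample.}$$

Thus, once at least one full block is used, orthogonality reduces the number of features needed for a given spectral error by a factor of order at least $(\tau\log d)^{-2}$.

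**Scope.** We have not optimized the constants. Our proofs use exact rotation invariance, so they do not cover the Hadamard-based approximations of orthogonal matrices.

# Appendix

## A Results Used from the Literature

For a real random variable, $\|\cdot\|_p$ denotes the $L^p$ norm.

**Fact 1** (Boucheron et al., 2013, Section 6.7). Let $g\ge0$ be a function of independent variables. Suppose there are functions $g_i$, not depending on the $i$th variable, with $0\le g-g_i\le1$ and $\sum_i(g-g_i)\le g$. Then, with $\mu=\mathbb Eg$ and $y>0$,
$$\Pr(g\ge\mu+y)\le e^{-y^2/(2\mu+2y/3)},\qquad\Pr(g\le\mu-y)\le e^{-y^2/(2\mu)}.$$

Substituting $y=2x\sqrt\mu+x^2$ in the first bound and, for $x\le\sqrt\mu$, $y=2x\sqrt\mu-x^2$ in the second gives
$$\Pr\big(|\sqrt g-\sqrt\mu|\ge x\big)\le2e^{-x^2/2}.\tag{4}$$

**Fact 2** (Ledoux & Talagrand, 1991, Theorems 4.7 and 4.12). Let $A\subset[-1,1]^m$ be finite, and let $Y=\max_{a\in A}|\sum_i\xi_ia_i|$. Then for $p\ge1$,
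$$\|Y\|_p\le\mathbb EY+C\sqrt p\,\max_{a\in A}\Big(\sum_ia_i^2\Big)^{1/2},\qquad\mathbb E\max_{a\in A}\Big|\sum_i\xi_ia_i^2\Big|\le4\,\mathbb EY.$$

**Fact 3** (Noncommutative Khintchine inequality; see Mackey et al., 2014, Section 7). For symmetric matrices $A_i$ and even $p\ge2$,
$$\mathbb E\operatorname{tr}\Big(\sum_i\xi_iA_i\Big)^p\le p^{p/2}\operatorname{tr}\Big(\sum_iA_i^2\Big)^{p/2}.$$

**Fact 4** (Paving; Marcus et al., 2015). Let $A$ be symmetric with zero diagonal, and let $\gamma\in(0,1)$. The indices can be partitioned into at most $C\gamma^{-4}$ classes whose principal submatrices have norm at most $\gamma\|A\|$.

Fact 4 is used only in part 3 of Theorem 1.

## B Missing Proofs

### B.1 Proof of Theorem 1

We begin with four observations.

(i) A tuple with independent entries, in particular a single point, has a bridge of every length: take independent copies.

(ii) Independently constructed bridges of the same length can be concatenated, or paired entry by entry. A measurable map can also be applied to every entry. These operations preserve links and the independence of the two ends. We may therefore treat blocks separately, and ignore the radii and the variables $\nu_{ij}$.

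(iii) A transitive action of a compact group has a unique invariant probability law. In particular, a rotation-invariant random tuple of vectors with a fixed Gram matrix has a law determined by that matrix.

(iv) A set of at most $n$ elements can be cut into five pieces, possibly empty, of size at most $\max\{1,\lfloor n/3\rfloor\}$.

**Part 1.** Let $k\le d/3$, and let $U,V$ be independent uniform orthonormal $k$-frames. The orthogonal complement of their joint span has dimension at least $d-2k\ge k$. Given $(U,V)$, let $W$ be a uniform $k$-frame in this complement.

The law of $(U,W,V)$ is rotation invariant, and $(U,W)$ has Gram matrix $I$. By (iii), the law of $(U,W)$ is unchanged by any permutation of its $2k$ vectors. So $(U,W)$ is a link, and likewise $(W,V)$. This is a bridge of length $2$, and (ii) gives the second claim.

For a general sample, cut every block into five pieces by (iv). Let the $a$th part consist of the $a$th pieces of all blocks. By (i), (ii) and the construction above, each part has a bridge of length $2$.

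**Part 2.** Let the ground set have $nK$ elements, and let $k\le n/3$. Let $U,V$ be independent uniform sequences of $k$ disjoint $K$-sets. At least $kK$ elements are used by neither. Let $W$ be a uniform sequence of $k$ disjoint $K$-sets among the unused elements.

The joint law is invariant under permutations of the ground set. By (iii), $(U,W)$ and $(W,V)$ are uniform sequences of $2k$ disjoint $K$-sets, and hence links. Now apply (i) and (iv).

For a Latin hypercube, take $K=1$ and use the same five pieces in all coordinates. Build the bridges independently across coordinates, and apply (ii).

**Part 3.** Apply Fact 4 to the Gram matrix of a block minus $I$, with $\gamma=1/(4\Lambda)$. We obtain $C\Lambda^4$ classes whose Gram matrices have spectrum in $[3/4,5/4]$. These matrices are invertible, so each class has at most $d$ elements.

Cut each class into five pieces by (iv), which preserves the spectral bounds. By (i) and (ii), it suffices to give a bridge of length $4$ for a piece of size $k\le d/3$ with Gram matrix $G$.

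View frames as $d\times k$ matrices. Let $O_0,O_4$ be independent uniform frames, and let $O_2$ be a uniform frame orthogonal to both. For $l\in\{1,3\}$, let $O_l$ be a uniform frame orthogonal to $O_{l-1}$ and $O_{l+1}$. Put $M:=I-G^{-1}$, so that $\|M\|\le1/3$, and define
$$U^l:=\begin{cases}O_l\,G^{1/2},&l=0,2,4,\\[2pt]\big(O_{l-1}M+O_{l+1}M+O_l(I-2M^2)^{1/2}\big)G^{1/2},&l=1,3.\end{cases}$$

Every $U^l$ has Gram matrix $G$. Consecutive tuples have cross Gram matrix $G^{1/2}MG^{1/2}=G-I$. So each consecutive pair has Gram matrix
$$\begin{pmatrix}G&G-I\\G-I&G\end{pmatrix}.$$
This matrix is unchanged when indices $i$ and $k+i$ are interchanged. All laws are rotation invariant, so by (iii) each consecutive pair is a link and $U^0$ has the required law. Finally, $U^0$ and $U^4$ are independent. ∎

### B.2 Proof of Theorem 2

Let $I_a$ be the parts and $L_a$ the lengths of their bridges. Since $(U,U)$ is a link, we may lengthen a bridge and assume $\sum_aL_a=B$. Put $S_a:=\sum_{i\in I_a}\widetilde F_i(X_i)$. By convexity,
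$$\mathbb E\,\Phi\Big(\sum_aS_a\Big)\le\sum_a\frac{L_a}B\,\mathbb E\,\Phi\Big(\frac B{L_a}S_a\Big).$$

Fix a part with bridge $U^0,\dots,U^L$, and let $g(u):=\sum_{i\in I_a}F_i(u_i)$. Independence of the ends gives $\mathbb E[g(U^L)\mid U^0]=\mathbb Eg(U^0)$. Jensen's inequality, telescoping and convexity then yield
$$\mathbb E\,\Phi\Big(\frac BLS_a\Big)\le\mathbb E\,\Phi\Big(\frac BL\big(g(U^0)-g(U^L)\big)\Big)\le\frac1L\sum_{l=1}^L\mathbb E\,\Phi\Big(B\big(g(U^{l-1})-g(U^l)\big)\Big).\tag{5}$$

For a link $(U,W)$, the difference $g(U)-g(W)$ has the law of $\sum_{i\in I_a}\xi_i(F_i(U_i)-F_i(W_i))$. Both $U$ and $W$ have the law of $(X_i)_{i\in I_a}$. By convexity and the symmetry of the signs, each expectation on the right of (5) is at most
$$\mathbb E\,\Phi\Big(2B\sum_{i\in I_a}\xi_iF_i(X_i)\Big)\le\mathbb E\,\Phi\Big(2B\sum_{i=1}^m\xi_iF_i(X_i)\Big).$$
The last step is Jensen's inequality in the remaining signs. This proves (2).

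For the converse, fix the signs and apply (5) with $B=L$ to the functions $\xi_i\widetilde F_i$. In each link, interchanging the pairs with $\xi_i=-1$ removes the signs without changing the law. Each term therefore equals
$$\mathbb E\,\Phi\Big(L\sum_i\widetilde F_i(U_i)-L\sum_i\widetilde F_i(W_i)\Big).$$
Convexity and evenness bound this by $\mathbb E\,\Phi\big(2L\sum_i\widetilde F_i(X_i)\big)$. ∎

### B.3 Proof of Proposition 1

Fix $\eta>0$. Choose a finite set of orthonormal bases such that every orthonormal basis is within distance $\eta$, vector by vector, of one of them. For each chosen basis, let $f$ be the indicator of the union of the closed caps of radius $\eta$ around its vectors. As $\eta\to0$, we have $Pf\to0$ uniformly over this class.

For an orthogonal block, some $f$ has $P_mf=1$. So the uniform error tends to $1$.

If two points $u,u'$ lie in the support of the same $f$, then $\|u-u'\|\le2\eta$ or $|\langle u,u'\rangle|\le2\eta$. With probability tending to $1$, an independent sample contains no such pair, and then $P_mf\le1/d$ for all $f$. Taking $\eta$ small enough proves the claim. ∎

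### B.4 Proof of Lemma 1

Let $f^\circ$ be $f$ minus its projection onto the quadratic forms in $u$, and put $h(u):=\mathbb E_rf^\circ(ru)$. For two directions $u_1,u_2$ in the same block,
$$m\operatorname{Var}(P_mf)=\sigma_\circ^2(f)+(d-1)\,\mathbb E\,h(u_1)h(u_2).$$
The function $h$ has no spherical harmonic components of degree $0$ or $2$, and $\mathbb Eh^2\le\sigma_\circ^2(f)$.

Given $u_1$, the vector $u_2$ is uniform on the equator orthogonal to $u_1$. Averaging over this equator is the Funk–Radon transform. It annihilates odd degrees and multiplies degree $2j$ by
$$(-1)^j\prod_{i=0}^{j-1}\frac{2i+1}{d-1+2i}.$$
For $j\ge2$, this has modulus at most $3/((d-1)(d+1))$, which proves the lemma. ∎

### B.5 Proof of Theorem 3

By scaling and monotone limits, assume that $b=1$ and that $\mathcal F$ is finite. Put
$$R:=m\widehat{\mathcal R},\qquad Z:=m\max_f|P_mf-Pf|,\qquad V:=\max_f\sum_if(X_i)^2.$$

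**Step 1: concentration of $R$.** For a part $I_a$, define $g_a(u):=\mathbb E_\xi\max_f|\sum_{i\in I_a}\xi_if(u_i)|$. Let $g_{a,i}$ be the same expression with index $i$ removed.

Jensen's inequality and $|f|\le1$ give $0\le g_a-g_{a,i}\le1$. Let $f_\xi\in\mathcal F\cup(-\mathcal F)$ maximize the signed sum. Then $g_a-g_{a,i}\le\mathbb E_\xi[\xi_if_\xi(u_i)]$, and summing over $i$ gives $\sum_i(g_a-g_{a,i})\le g_a$. So $g_a$ satisfies the hypotheses of Fact 1.

We now condition on the pairs of a link, as Panchenko (2003) does for an independent ghost sample. Given a link $(U,W)$, interchange each pair independently with probability $1/2$. The result $(U',W')$ has the law of $(U,W)$.

Conditionally on $(U,W)$, the tuples $U'$ and $W'$ each have independent entries, and they have the same law. Applying (4) to both, with the same conditional mean, gives
$$\Pr\Big(\big|\sqrt{g_a(U)}-\sqrt{g_a(W)}\big|\ge2x\Big)\le4e^{-x^2/2}.$$

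From now on, $g_a$ is evaluated on the sample. Put $\mu_a:=\mathbb E\sqrt{g_a}$ and $\zeta_a:=\sqrt{g_a}-\mu_a$. Jensen's inequality at the independent end of the bridge, followed by the triangle inequality along its links, gives
$$\|\zeta_a\|_p\le CB\sqrt p\qquad(p\ge1).$$

We have $g_a\le R\le\sum_ag_a$ and $\mu_a^2\le\mathbb Eg_a\le\mathbb ER$. Therefore
$$g_a\le2\,\mathbb ER+2\zeta_a^2,\qquad\mathbb Eg_a=\mu_a^2+\mathbb E\zeta_a^2\le2R+2\zeta_a^2+\mathbb E\zeta_a^2.$$
Sum over the at most $B$ parts, and put $Y:=\sum_a(2\zeta_a^2+\mathbb E\zeta_a^2)$. Then
$$R\le2B\,\mathbb ER+Y,\qquad\mathbb ER\le2BR+Y,\qquad\|Y\|_p\le C_B\,p.\tag{6}$$

**Step 2: moments of $Z$.** Apply Theorem 2 with $\Phi=\|\cdot\|_\infty^p$, and then Fact 2 conditionally on $X$:
$$\|Z\|_p\le2B\big(\|R\|_p+C\sqrt p\,\|V\|_p^{1/2}\big).$$

Apply the same bound to the class $\{f^2:f\in\mathcal F\}$. Its Rademacher average is at most $4R$ by Fact 2, and $f^4\le f^2$. Hence
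$$\|V\|_p\le m\sigma^2+2B\big(4\|R\|_p+C\sqrt p\,\|V\|_p^{1/2}\big).$$
Solving gives $\|V\|_p\le C_B(m\sigma^2+\|R\|_p+p)$. Substituting this and using (6), we obtain
$$\|Z\|_p\le C_B\big(\mathbb ER+\sigma\sqrt{mp}+p\big).$$

Take $p=1+t\le3t$. By Markov's inequality, both $Z\le e\|Z\|_p$ and $Y\le e\|Y\|_p$ hold with probability at least $1-\delta$. The first inequality gives the bound with $\mathbb ER$. The second, together with (6), lets us replace $\mathbb ER$ by $R$. ∎

### B.6 Proof of Theorem 4

First suppose that the space is finite-dimensional. We combine Theorem 2 with the self-bounding argument of Rudelson (1999).

Let $p$ be the smallest even integer with $p\ge2t$. Then $p\le5t$ and $(s+1)^{2/p}\le e$. Put
$$S:=\sum_iF(X_i)^2,\qquad y:=\max\big\{mv,\ (\mathbb E\operatorname{tr}S^p)^{1/p}\big\}.$$

For $x\ge0$, we have $x^{p/2}\le xy^{p/2-1}+x^py^{-p/2}$, as the cases $x\le y$ and $x>y$ show. Apply this to the eigenvalues of $S$. Since $\mathbb E\operatorname{tr}S\le smv\le sy$,
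$$\mathbb E\operatorname{tr}S^{p/2}\le(s+1)\,y^{p/2}\le(ey)^{p/2}.$$

Next, apply Theorem 2 to $F^2$ with $\Phi(A)=\operatorname{tr}A^p$. Fact 3 and $\sum_iF(X_i)^4\preceq b^2S$ give
$$\big(\mathbb E\operatorname{tr}(S-\mathbb ES)^p\big)^{1/p}\le2Bb\sqrt p\,\big(\mathbb E\operatorname{tr}S^{p/2}\big)^{1/p}\le2Bb\sqrt{epy}.$$
Moreover, $(\operatorname{tr}(\mathbb ES)^p)^{1/p}\le s^{1/p}mv\le emv$. The triangle inequality gives $y\le emv+2Bb\sqrt{epy}$, and so
$$y\le2emv+4eB^2b^2p.$$

Finally, apply Theorem 2 and Fact 3 to $F$ with exponent $2p$. For $\Delta:=m(P_mF-PF)$,
$$\big(\mathbb E\|\Delta\|^{2p}\big)^{1/(2p)}\le2B\sqrt{2p}\,\big(\mathbb E\operatorname{tr}S^p\big)^{1/(2p)}\le2B\sqrt{2py}\le C\big(B\sqrt{mvt}+B^2bt\big).$$
Markov's inequality proves the claim, because $e^{-2p}\le\delta$.

In a separable Hilbert space, take finite-rank orthogonal projections $\Pi_j\uparrow I$. Since $(\Pi_jF\Pi_j)^2\preceq\Pi_jF^2\Pi_j$, each compression satisfies the hypotheses with the same $b$, $v$ and $s$. The norms $\|\Pi_j\Delta\Pi_j\|$ increase to $\|\Delta\|$, so the bound passes to the limit. ∎

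### B.7 Proof of Theorem 5

The operator (3) satisfies $0\preceq F\preceq b_\lambda I$, $PF\preceq I$ and $\operatorname{tr}PF\le s_\lambda$. In particular, $PF^2\preceq b_\lambda PF$.

Thus Theorem 4 applies with $b=v=b_\lambda$ and $s=s_\lambda$. By Theorem 1, $B$ is an absolute constant for orthogonal and for simplex features. For the stated $m$, the resulting bound on $\|P_mF-PF\|$ is at most $\varepsilon$. ∎

### B.8 Proof of Corollary 1

Put $\lambda:=N^{-1/2}$, so that $s_\lambda\le\sqrt N$. By Theorem 5, we may fix features satisfying (1) with $\varepsilon=1/2$.

Let $\mathcal L(\theta):=\mathbb E(y-\langle\theta,\Psi(x)\rangle)^2$ and $\mathcal L_\star:=\mathbb E(y-f_\star(x))^2\le1$. The map $A\theta:=\langle\theta,\Psi\rangle$ satisfies $AA^*=\widehat T$, and $\mathcal L(\theta)=\mathcal L_\star+\|A\theta-f_\star\|^2$. Hence
$$\min_\theta\big\{\mathcal L(\theta)+\lambda\|\theta\|^2\big\}=\mathcal L_\star+\lambda\big\langle f_\star,(\widehat T+\lambda I)^{-1}f_\star\big\rangle\le\mathcal L_\star+2\lambda\big\langle h,T(T+\lambda I)^{-1}h\big\rangle\le\mathcal L_\star+2\lambda.$$

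We finish with the leave-one-out argument of Zhang (2003). Add an independent example, and let $\tilde\theta$ be the fit to all $N+1$ examples with the same penalty $\sqrt N\|\theta\|^2$. Write $\Psi_j:=\Psi(x_j)$.

By the Sherman–Morrison formula, the residual of $\hat\theta$ at the new example equals that of $\tilde\theta$ multiplied by
$$1+\Psi_{N+1}^\top\Big(\sum_{j\le N}\Psi_j\Psi_j^\top+\sqrt N\,I\Big)^{-1}\Psi_{N+1}\le1+\lambda.$$
By exchangeability of the examples and optimality of $\tilde\theta$, its mean squared residual is at most $\mathcal L(\theta)+\frac{\sqrt N}{N+1}\|\theta\|^2$ for every fixed $\theta$. Therefore
$$\mathbb E\,\mathcal L(\hat\theta)\le(1+\lambda)^2(\mathcal L_\star+2\lambda)\le\mathcal L_\star+11\lambda.\qquad∎$$

### B.9 Proof of Theorem 6

Let $\mathcal H_j\subset L^2(\rho)$ be the spherical harmonics of degree $j$. An integral operator with a rotation-invariant kernel acts as a scalar on each $\mathcal H_j$, and $\dim\mathcal H_j\ge d$ for $j\ge1$.

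For fixed $w$, the variable $z:=\langle w,x\rangle$ satisfies $\mathbb Ez^2=\tau^2$, $\mathbb Ez^4\le3\tau^4$ and $\mathbb Ez^6\le15\tau^6$.

Put $D:=(T+\lambda I)^{-1/2}$, and decompose
$$c_w:=D\cos\langle w,\cdot\rangle=a+\psi_w,\qquad s_w:=D\sin\langle w,\cdot\rangle=\ell_w+\chi_w.$$
Here $a$ is the component in $\mathcal H_0$, which does not depend on $w$, and $\ell_w$ is the component in $\mathcal H_1$, which is linear in $w$. We have $F(w)=c_wc_w^*+s_ws_w^*$, and $PF\preceq I$ implies $\|a\|\le1$.

The projection of $\sin z$ onto $\mathcal H_1$ is $\alpha z$, where
$$\alpha=\frac{\mathbb E[z\sin z]}{\tau^2}\ge1-\frac{\tau^2}2\ge\frac12.$$
So the eigenvalue of $T$ on $\mathcal H_1$ is $\alpha^2\tau^2/d=\alpha^2\lambda$. Identifying $\mathcal H_1$ with $\mathbb R^d$, we get
$$\ell_w=\sqrt\kappa\,w,\qquad\kappa:=\frac{\alpha^2}{1+\alpha^2}\in\Big[\frac15,1\Big].$$

**Independent sample.** The compression of $P_mF-PF$ to $\mathcal H_1$ is $\kappa\big(\frac1m\sum_iw_iw_i^\top-I\big)$. Its expected squared Frobenius norm is $\kappa^2(d^2-d)/m$. The squared operator norm is at least $1/d$ times the squared Frobenius norm, which gives the lower bound.

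**Orthogonal sample.** Put $\beta:=\tau^2d$. Orthogonal projections minimize distance, and $\|D\|^2\le1/\lambda$. Therefore
$$\|\psi_w\|^2\le\frac{\mathbb E(\cos z-1)^2}\lambda\le\beta,\qquad\|\chi_w\|^2\le\frac{\mathbb E(\sin z-z)^2}\lambda\le\beta.$$

The operator $Q(w):=aa^*+\ell_w\ell_w^*$ is exact by Example 2. The residual is
$$F^\circ:=F-Q=c_w\psi_w^*+\psi_wa^*+s_w\chi_w^*+\chi_w\ell_w^*.$$
Using $\|\ell_w\|^2\le d$, we obtain
$$\|F^\circ\|\le2\sqrt\beta+2\beta+2\sqrt{\beta d}\le6\tau d.$$
The inequality $\big(\sum_{i=1}^4A_i\big)\big(\sum_{i=1}^4A_i\big)^*\preceq4\sum_iA_iA_i^*$ also gives
$$(F^\circ)^2\preceq4\big(\beta F+\psi_w\psi_w^*+d\,\chi_w\chi_w^*\big).$$

The operator $\mathbb E\chi_w\chi_w^*$ has a rotation-invariant kernel, has trace at most $\beta$, and vanishes on $\mathcal H_0$. Its norm is therefore at most $\beta/d$. It follows that $\|P(F^\circ)^2\|\le12\beta$. Since $\operatorname{tr}F\le1+d+2\beta\le4d$, we also have $\operatorname{tr}P(F^\circ)^2\le24\beta d$.

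Apply Theorem 4 to $F^\circ$ with $b=6\tau d$, $v=12\beta$ and $s=2d$. As $m\ge d$, with probability at least $1-\delta$,
$$\|P_mF-PF\|=\|P_mF^\circ-PF^\circ\|\le C\tau\sqrt{\frac dm}\,\log\frac{4d}\delta.$$
Integrating this tail bound gives the upper bound on $e_m$. ∎
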